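# Joint Estimation of Partial Correlations Beats Node-wise Regression and the Graphical Lasso at Small False Positive Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In simulations, joint estimation of partial correlations (SPACE, and matSPACE for matrix-variate data) often recovers Gaussian graphs better than separate lasso regressions or penalized likelihood. We prove such a ranking for random graphs of positive density, when the dimension is proportional to the pooled sample size. For every aspect ratio, every well-conditioned row covariance and every admissible law of the edge weights, the limiting ROC curves are strictly ordered near the origin. Joint estimation comes first, followed by the node-wise AND rule, the OR rule, and the graphical lasso under a loose norm constraint. We compute all three gaps to leading order. When the sample size is a large multiple of the dimension, joint estimation beats both node-wise rules at every fixed false positive rate. In that regime its advantage over the graphical lasso can reverse, and dependence among rows works in its favor.

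**Keywords:** Matrix-variate data; Gaussian graphical model; ROC curve; free probability.

## 1 Introduction

Many studies record a matrix for each subject, such as proteins by visits or electrodes by time points. A matrix graphical model summarizes these data by one conditional independence graph for the rows and another for the columns. Either graph can be estimated by penalized likelihood, by one lasso regression per node, or by a single regression in which the two directions of each edge share a parameter.

Kim and Park (2026) developed the third approach under the name matSPACE. Its variance-weighted version had the largest area under the ROC curve in all their experiments. Peng et al. (2009) had reported a similar advantage for vector data. The theorem of Kim and Park is an error bound for their own estimator, so it leaves open whether joint estimation is really better, and why. This paper addresses that question.

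### 1.1 Related work

The competitors are the graphical lasso (Friedman et al., 2008), applied to matrix data as GEMINI (Zhou, 2014), and neighborhood selection with the AND or OR rule (Meinshausen and Bühlmann, 2006). The relevant theory has two branches.

The first gives conditions for exact recovery (Peng et al., 2009; Ravikumar et al., 2011; Khare et al., 2015). Meinshausen (2008) and Lin et al. (2016) compared such conditions on a small example, where separate regressions need the weakest condition. This does not explain an advantage of joint estimation.

The second computes the error of a single lasso regression exactly (Bayati and Montanari, 2012; Su et al., 2017; Celentano et al., 2023). Wang et al. (2020) ranked variable selectors by expanding such formulas, as we do. These results do not cover regressions coupled by symmetry. Nor do they give the joint law of the two estimates of one edge, which the AND and OR rules require.

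Our proofs use graph matrices (Ahn et al., 2016). Their Gaussian limits are in the tradition of Janson and Nowicki (1991), and Jones and Pesenti (2024) used diagram bases to analyze iterations. Potechin and Xu (2026) and de la Cerda et al. (2026) used free independence of graph matrices to construct solutions of random semidefinite programs. The free half of our Lemma 1 is a moment-level version of that phenomenon. Alternating two maps after removing their linear parts is the idea of orthogonal and vector approximate message passing (Ma and Ping, 2017; Rangan et al., 2019).

### 1.2 Contributions

First, we prove that the four procedures are strictly ordered at small false positive rates, in the same order throughout our model class (Theorem 2). We know of no earlier theorem ordering these ROC curves.

Second, for large samples we compare the procedures at every false positive rate (Theorem 3). The result gives the exact cost of symmetrizing after fitting. It also shows that the first ordering does not extend to the whole curve.

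Third, to obtain these comparisons we reduce each estimator to three scalar equations (Theorem 1). The dimension may exceed the pooled sample size, and there may be only one observed matrix.

Section 2 defines the procedures, Section 3 states the results, and Section 4 discusses their scope. The appendices contain the proofs.

## 2 Methods

### 2.1 Matrix graphical model

We observe independent $p\times q$ matrices $Y^{(1)},\dots,Y^{(n)}$ whose vectorizations are $N(0,V\otimes U)$, with $\operatorname{tr}U=p$. Put $N=np$ and $\widehat\Sigma=N^{-1}\sum_hY^{(h)\top}Y^{(h)}$, and let $S$ be the correlation matrix of $\widehat\Sigma$. We study the column graph, which is the off-diagonal support of $V^{-1}$. The true and false positive rates, TPR and FPR, are the fractions of edges and non-edges selected.

For $q\times q$ matrices write
$$\operatorname{tr}_q=q^{-1}\operatorname{tr},\qquad \langle M,M'\rangle=\operatorname{tr}_q(M^\top M'),\qquad \|M\|^2=\langle M,M\rangle,\qquad M\circ M'=\tfrac12(MM'+M'M).$$

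### 2.2 Estimation

Let $R(X)=\lambda q^{-3/2}\sum_{j\ne k}|X_{jk}|$. Both regression methods minimize
$$\tfrac12\langle I+X,S(I+X)\rangle+R(X)\tag{1}$$
over matrices with zero diagonal.

- **Joint estimation (J)** requires $X$ to be symmetric. This is matSPACE on standardized columns, with partial correlations $-X$. We also allow any fixed number of the variance and weight updates of Kim and Park, under any of their three schemes. In that case the updated $\omega_{jj}$ and the degrees divided by $q$ are truncated to a fixed compact subinterval of $(0,\infty)$.
- **Node-wise regression (NW)** does not require symmetry. The AND rule selects $\{j,k\}$ if both $\widehat X_{jk}$ and $\widehat X_{kj}$ are nonzero, and the OR rule if at least one is.
- **The graphical lasso (GL)** minimizes $\langle S,\Omega\rangle-\operatorname{tr}_q\log\Omega+R(\Omega)$ over $\Omega\succ0$ with $\|\Omega\|\le K$. Here $\widehat X$ is the off-diagonal part of the minimizer. The constant $K$ may be arbitrarily large, and the limit does not depend on it.

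## 3 Theoretical results

**Assumption 1 (Rows).** We have $q\to\infty$ and $q/N\to\gamma\in(0,\infty)$. The eigenvalues of $U$ lie in a fixed compact subset of $(0,\infty)$, and $\operatorname{tr}(U^j)/p\to m_j$ for each $j$.

**Assumption 2 (Edges).** Up to rescaling the variables, $V^{-1}=I+A$, where $A$ is symmetric with zero diagonal and $A_{jk}=\theta_{jk}/\sqrt q$. The $\theta_{jk}$, $j<k$, are independent copies of a bounded symmetric variable $\theta$ with $0<P(\theta=0)<1$ and $\sigma^2=\mathbb E\theta^2<1/4$.

Since $\|A\|_{\rm op}\to2\sigma<1$, the matrix $I+A$ is positive definite with probability tending to one. Otherwise set $V=I$. Edges have the same order as the sampling noise, so the ROC curves are nondegenerate.

We now define the limit. Let $\mathsf A,\mathsf W,\mathsf Z$ be free self-adjoint operators with trace $\varphi$ and inner product $\varphi(x^*y)$ (Nica and Speicher, 2006). The operators $\mathsf A$ and $\mathsf Z$ are semicircular with variances $\sigma^2$ and $1$, and $\mathsf W$ has free cumulants $\kappa_j=\gamma^{j-1}m_j$. Put
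$$\mathsf P=(1+\mathsf A)^{-1}/\varphi\big((1+\mathsf A)^{-1}\big),\qquad \mathsf S=\mathsf P^{1/2}\mathsf W\mathsf P^{1/2}.$$
For $\mathsf x$ of trace zero, define a gradient $\mathcal D(\mathsf x)$ and a random curvature $L$ as follows.

| Method | $\mathcal D(\mathsf x)$ | $L$ |
|---|---|---|
| J | $\mathsf S\circ(1+\mathsf x)-c$ | $(\omega+\omega')/2$ |
| NW | $\mathsf S(1+\mathsf x)-c$ | $\omega$ |
| GL | $\mathsf S-\Omega^{-1}$, where $\Omega=\bar\omega+\mathsf x\succ0$ | $1/(\omega\omega')$ |

The scalar $c$ or $\bar\omega$ makes $\varphi(\mathcal D(\mathsf x))=0$. The variables $\omega,\omega'$ are independent draws from the spectral law of $\mathsf S$, or of $\Omega$ for GL. In each case $\mathbb EL=1$.

Given $a>0$, $\beta\in\mathbb R$ and $\zeta\ge0$, define $\mathsf u,\mathsf x,b,\mathsf v$ by
$$\mathsf u=\beta\mathsf A+\zeta\mathsf Z,\qquad \mathcal D(\mathsf x)+a\mathsf x=\mathsf u,\qquad \chi:=\frac1{a+b}=\mathbb E\frac1{a+L},\qquad \mathsf v=\mathsf x/\chi-\mathsf u.\tag{2}$$
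For J and NW the second equation is linear. For GL it reads
$$a\Omega-\Omega^{-1}=\mathsf u-\mathsf S+a\bar\omega,\tag{3}$$
and is solved by functional calculus, with $\bar\omega$ determined by $\varphi(\Omega^{-1})=1$.

Let $\alpha=\langle\mathsf v,\mathsf A\rangle/\sigma^2$. Let $\tau_+$ and $\tau_-$ be the norms of the self-adjoint and skew-adjoint parts of $\mathsf v-\alpha\mathsf A$, and put $\tau^2=\tau_+^2+\tau_-^2$. Only NW can have $\tau_-\ne0$. With standard normal $G_\pm$, independent of each other and of $\theta$, set
$$v=\alpha\theta+\tau_+G_++\tau_-G_-,\qquad v'=\alpha\theta+\tau_+G_+-\tau_-G_-.$$
Let $\eta(v)=\operatorname{sgn}(v)(|v|-\lambda)_+$, $s=b/(a+b)$ and $u=\eta(v)/s-v$. The equations for $(a,\beta,\zeta)$ are
$$P(|v|>\lambda)=s,\qquad \mathbb E\theta u=\beta\sigma^2,\qquad \mathbb Eu^2=\beta^2\sigma^2+\zeta^2.\tag{4}$$

**Theorem 1 (Exact limits).** *Under Assumptions 1 and 2, system (4) has a solution for each method and each $\lambda>0$. Fix any solution. For J assume $s\gamma<1$, and for GL take $K>\|\Omega\|$. Then the empirical law of $(\theta_{jk},\sqrt q\widehat X_{jk},\sqrt q\widehat X_{kj})$ converges weakly in probability to the law of $(\theta,\eta(v)/b,\eta(v')/b)$. Moreover,*
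$$\mathrm{TPR}\to P(\mathcal E\mid\theta\ne0),\qquad \mathrm{FPR}\to P(\mathcal E\mid\theta=0),$$
*where $\mathcal E$ is $\{|v|>\lambda\}$ for J and GL, $\{\min(|v|,|v'|)>\lambda\}$ for AND, and $\{\max(|v|,|v'|)>\lambda\}$ for OR.*

The condition $s\gamma<1$ says that the average fitted degree is below $N$. It is automatic if $\gamma\le1$ or $\lambda$ is large. From now on TPR and FPR denote the limits, and any fixed $K>1$ suffices.

Define $\rho\in(0,1)$ by $\sigma=\rho/(1+\rho^2)$, and put
$$r=\frac{\rho^2}{1-\rho^2},\qquad \nu^2=r+\kappa_2,\qquad c_0=\frac12-\frac1\pi,\qquad c_1=\frac{\gamma^2(m_3-m_2^2)+r^3+\rho^2r^2}{\kappa_2+\rho^2r}.$$
As $m_1=1$, the Cauchy–Schwarz inequality gives $m_3\ge m_2^2$, so $c_1>0$. Write $\theta_*=\operatorname{ess\,sup}|\theta|$ and $\bar\Phi=1-\Phi$.

**Theorem 2 (Ranking).** *Under Assumptions 1 and 2 there is $\lambda_0$ with the following properties. Each procedure attains every sufficiently small positive FPR at some $\lambda\ge\lambda_0$. Whenever four such penalties give the same FPR,*
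$$\mathrm{TPR}_{\rm J}>\mathrm{TPR}_{\rm AND}>\mathrm{TPR}_{\rm OR}>\mathrm{TPR}_{\rm GL}.$$
*Write the common FPR as $2\bar\Phi(t)$, and let $s$ be the density of the graph selected by J. As $t\to\infty$,*
$$\log\frac{\mathrm{TPR}_{\rm J}}{\mathrm{TPR}_{\rm AND}}\sim c_0\nu^2\theta_*\frac st,\qquad \log\frac{\mathrm{TPR}_{\rm AND}}{\mathrm{TPR}_{\rm OR}}\sim\sqrt{\frac8\pi}\,c_1\nu\theta_*\,t s^{3/2},\qquad \log\frac{\mathrm{TPR}_{\rm OR}}{\mathrm{TPR}_{\rm GL}}\sim c_1\theta_*\,ts.$$

The numerator of $c_1$ shows two sources of the advantage of regression over likelihood. Its first term comes from dependence or unequal variances among rows, and the others come from dependence among columns.

For the large-sample regime, fix the $m_j$ and let $\delta^2=\gamma m_2\to0$. Take $\theta=\delta\vartheta$, with the law of $\vartheta$ fixed, and let $\lambda/\delta\to t\in(0,\infty)$. With $G$ an independent standard normal variable, put
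$$\bar y=\vartheta+G,\qquad \bar x=\operatorname{sgn}(\bar y)(|\bar y|-t)_+,\qquad \bar s=P(|\bar y|>t),\qquad \kappa=m_3/m_2^2.$$
Let $(\vartheta',\bar y',\bar x')$ be an independent copy, and define
$$\begin{aligned}
D_{\rm GL}&=\mathbb E(\bar x\bar x'-\vartheta\vartheta')^2-2(\kappa-1)\bar s^2,\\
D_{\rm J}&=\mathbb E\big(\tfrac12(\bar y\bar x'+\bar x\bar y')-\vartheta\vartheta'\big)^2-2(\kappa-1)\bar s,\\
D_{\rm AND}=D_{\rm OR}&=D_{\rm J}+\tfrac12c_0\,\mathbb E(\bar y\bar x'-\bar x\bar y')^2.
\end{aligned}$$

**Theorem 3 (Large samples).** *For each procedure write $\mathrm{FPR}=2\bar\Phi(t_\delta)$. Then $t_\delta\to t$ and*
$$\mathrm{TPR}=P(|\mu\vartheta+G|>t_\delta\mid\vartheta\ne0)+o(\delta^2),\qquad \mu^2=1+\delta^2(2\mathbb E\vartheta^2-D).$$

A smaller $D$ is better. Since $\bar x$ is not proportional to $\bar y$, joint estimation beats both node-wise rules at every fixed FPR once $\delta$ is small.

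The comparison with GL can go either way. If $U=I$ and $\vartheta$ is scaled toward zero, then in the limit $\bar s^2\le\mathbb E\bar x^2<\mathbb E\bar xG=\bar s$. Hence
$$D_{\rm GL}=(\mathbb E\bar x^2)^2<\tfrac12(\mathbb E\bar x^2+\bar s^2)=D_{\rm J},$$
and GL wins. Row dependence adds $2(\kappa-1)\bar s(1-\bar s)$ to $D_{\rm GL}-D_{\rm J}$, so J wins when $\kappa$ is large.

## 4 Discussion

Separate regressions produce two noisy versions of each edge. Taking their maximum or minimum adds or subtracts half the absolute difference between them. A change of threshold removes the mean of this term but not its variance. Joint estimation avoids that variance, which is the origin of $c_0$.

The results have limits. Assumption 2 does not cover the band and hub designs of Kim and Park, and we do not order areas under the curves. The gaps in Theorem 2 are strict but vanish in relative terms as the FPR tends to zero. We have not removed the norm constraint from GL, or treated joint fits whose average degree reaches $N$.

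## References

- Ahn, K., Medarametla, D. and Potechin, A. (2016). Graph matrices: norm bounds and applications. arXiv:1604.03423.
- Bayati, M. and Montanari, A. (2012). The LASSO risk for Gaussian matrices. *IEEE Trans. Inf. Theory* 58.
- Candès, E. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory* 57.
- Celentano, M., Montanari, A. and Wei, Y. (2023). The Lasso with general Gaussian designs with applications to hypothesis testing. *Ann. Statist.* 51.
- de la Cerda, S., Potechin, A., Tulsiani, M. and Xu, J. (2026). Sharp phase transition for ellipsoid fitting. arXiv:2608.12415.
- Friedman, J., Hastie, T. and Tibshirani, R. (2008). Sparse inverse covariance estimation with the graphical lasso. *Biostatistics* 9.
- Halko, N., Martinsson, P.-G. and Tropp, J. (2011). Finding structure with randomness. *SIAM Rev.* 53.
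- Janson, S. and Nowicki, K. (1991). The asymptotic distributions of generalized U-statistics with applications to random graphs. *Probab. Theory Related Fields* 90.
- Jones, C. and Pesenti, L. (2024). Fourier analysis of iterative algorithms. arXiv:2404.07881.
- Khare, K., Oh, S.-Y. and Rajaratnam, B. (2015). A convex pseudolikelihood framework for high dimensional partial correlation estimation with convergence guarantees. *J. R. Stat. Soc. B* 77.
- Kim, H. and Park, S. (2026). Matrix graphical model via joint estimation of partial correlations. arXiv:2609.19718.
- Leray, J. and Schauder, J. (1934). Topologie et équations fonctionnelles. *Ann. Sci. École Norm. Sup.* 51.
- Lin, L., Drton, M. and Shojaie, A. (2016). Estimation of high-dimensional graphical models using regularized score matching. *Electron. J. Stat.* 10.
- Ma, J. and Ping, L. (2017). Orthogonal AMP. *IEEE Access* 5.
- Marton, K. (1996). Bounding $\bar d$-distance by informational divergence. *Ann. Probab.* 24.
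- Meinshausen, N. (2008). A note on the Lasso for Gaussian graphical model selection. *Statist. Probab. Lett.* 78.
- Meinshausen, N. and Bühlmann, P. (2006). High-dimensional graphs and variable selection with the Lasso. *Ann. Statist.* 34.
- Nica, A. and Speicher, R. (2006). *Lectures on the Combinatorics of Free Probability.* Cambridge University Press.
- Peng, J., Wang, P., Zhou, N. and Zhu, J. (2009). Partial correlation estimation by joint sparse regression models. *J. Amer. Statist. Assoc.* 104.
- Potechin, A. and Xu, J. (2026). Sharp Lovász-theta bounds on random graphs. arXiv:2609.30064.
- Rangan, S., Schniter, P. and Fletcher, A. (2019). Vector approximate message passing. *IEEE Trans. Inf. Theory* 65.
- Ravikumar, P., Wainwright, M., Raskutti, G. and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electron. J. Stat.* 5.
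- Su, W., Bogdan, M. and Candès, E. (2017). False discoveries occur early on the Lasso path. *Ann. Statist.* 45.
- Wang, S., Weng, H. and Maleki, A. (2020). Which bridge estimator is the best for variable selection? *Ann. Statist.* 48.
- Zhou, S. (2014). Gemini: graph estimation with matrix variate normal instances. *Ann. Statist.* 42.

## Appendix A. Proof of theoretical results

Limits and order symbols for random matrices are in probability. Error terms for operators refer to the $L^2$ norm unless stated otherwise. The lemmas are proved in Appendix B.

### A.1 Proof of Theorem 1

**Step 1: a Hilbert space with two products.** Write $\widehat\Sigma=V^{1/2}WV^{1/2}$, where $W=Z^\top(I_n\otimes U)Z/N$ and $Z$ is standard Gaussian. The matrix $W$ is orthogonally invariant, has bounded norm, and has the law of $\mathsf W$ as its limiting spectral law. Couple it with a GOE matrix $\Gamma$, independent of $A$, that has the same ordered eigenvectors. The labels $\xi_{jk}=(\theta_{jk},\sqrt q\,\Gamma_{jk})$ are independent copies of $\xi=(\theta,g)$, with $g$ standard normal. Fix an orthonormal polynomial basis of $L^2(\xi)$ containing $1$, $\theta/\sigma$ and $g$.

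A *diagram* $\pi$ is a simple series–parallel graph with two ordered terminals, in which each edge $e$ carries a nonconstant basis polynomial $p_e$. Call single edges and parallel compositions *blocks*. A series diagram is a chain of at least two blocks. A parallel diagram is 2-connected and consists of series diagrams and at most one direct edge.

With $|\pi|$ the number of vertices, define the zero-diagonal matrix
$$M_\pi(j,k)=q^{-(|\pi|-1)/2}\sum_\iota\prod_ep_e(\xi_{\iota(e)}).$$
The sum is over injections of the vertices into $[q]$ that send the terminals to $j,k$.

Let $\mathcal H$ be the real Hilbert space in which nonisomorphic diagrams form an orthogonal basis, with $\|\pi\|^2=|\operatorname{Aut}\pi|$. Isomorphisms preserve labels and each terminal. Let $*$ exchange the terminals. This space has two isometric realizations.

- *Classical.* Series diagrams are independent centered Gaussian variables, independent of $\xi$. A block is the Wick product of its series components, times the label of its direct edge if it has one. Then $\mathcal H$ is the space of all centered square-integrable functions of these variables.
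- *Free.* A block $\pi$ acts as $l(\pi)+l(\pi^*)^*$ on the full Fock space over the span of the blocks, where $l$ is the creation operator. A chain is the free Wick product corresponding to the tensor product of its blocks. Then $\mathbb R1\oplus\mathcal H$ is the real $L^2$ space of these operators, and $*$ is the adjoint. Orthogonal self-adjoint combinations of blocks are free semicircular operators.

**Lemma 1.** *The joint moments of the variables $\sqrt qM_\pi(1,2)$ converge to those of the classical realization. The expected normalized traces of products of the $M_\pi$ converge to those of the free realization.*

Extend $h\mapsto M_h$ linearly to finite combinations, with $M_1=I$. Write $M\simeq h$ if, for every $\varepsilon>0$, some finite combination $h'$ satisfies $\|h-h'\|<\varepsilon$ and $P(\|M-M_{h'}\|>\varepsilon)\to0$. Let $f[M]$ have zero diagonal and off-diagonal entries $f(\sqrt qM_{jk})/\sqrt q$.

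**Lemma 2.** *Suppose $M\simeq h$ and $M'\simeq h'$, and let $f$ be Lipschitz.*

*(i) We have $q^{-1}\sum_j|(M^\top M')_{jj}-\langle h,h'\rangle|\to0$.*

*(ii) For finitely many matrices representing elements of $\mathcal H$, the joint empirical law of their off-diagonal entries, multiplied by $\sqrt q$, converges to the classical law. If $h\in\mathcal H$ and $\mathbb Ef(h)=0$, then $f[M]\simeq f(h)$ in the classical realization.*

*(iii) If $M$ and $h$ have bounded operator norm, then $MM'\simeq hh'$ and $M'M\simeq h'h$.*

*(iv) If $M$ is symmetric and $h$ is a bounded operator, then $f(M)\simeq f(h)$ in the free realization.*

Let $F$ be the monotone map from the semicircle law to the law of $\mathsf W$. Then $\|W-F(\Gamma)\|\to0$, and Lipschitz approximation gives $W\simeq F(g)$. We therefore identify $\mathsf A=\theta$ and $\mathsf W=F(g)$. The diagonal of $\widehat\Sigma$ is bounded above and below, and it is asymptotically constant by Lemma 2. Hence $S\simeq\mathsf S$.

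**Step 2: a stationary point in $\mathcal H$.** Decompose $\mathcal H=\mathbb R\theta\oplus\mathcal G\oplus\mathcal C$, where $\mathcal G$ is the closed span of $g$ and the series diagrams. Classically, $\mathcal G$ is a Gaussian space independent of $\theta$. In the free realization, $\mathcal C$ lies in the span of the blocks and is free from $(\theta,g)$.

Fix a solution of (4). We have $\tau>0$ by the first part of Lemma 4 below, whose proof does not use the present step. Consider the spheres
$$\mathcal V=\{\alpha\theta+d:d\in\mathcal G,\ \|d\|=\tau\},\qquad \mathcal U=\{\beta\theta+z:z\in\mathcal C,\ \|z\|=\zeta\},$$
restricted to self-adjoint elements for J and GL.

Define $T_1v=\eta(v)/s-v$ classically. This variable is centered by symmetry and orthogonal to $\mathcal G$ by Gaussian integration by parts. So (4) shows that $T_1$ maps $\mathcal V$ to $\mathcal U$. A tangent vector to $\mathcal V$ at $v$ is independent of $v$. The derivative of $T_1$ along a great circle therefore multiplies squared length by
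$$\mathbb E(\eta'(v)/s-1)^2=(1-s)/s=a/b.$$

Define $T_2u=x/\chi-u$ in the free realization, where $\mathcal D(x)+ax=u$. If $\dot z\in\mathcal C$ is tangent to $\mathcal U$, the derivative of $x$ is $\dot z$ multiplied by $1/(a+L)$, with $\omega$ and $\omega'$ acting on the left and right. For GL this is the divided-difference formula applied to (3), and $\dot z$ is free from $\Omega$. The scalars $c,\bar\omega$ are constant on $\mathcal U$.

The element $x$ belongs to the algebra generated by $\theta,g,z,z^*$, so its $\mathcal C$-component lies in the span of $z,z^*$. That component is $\chi z$. For J and NW this follows from linearity. For GL it follows from the free Stein identity: if $z$ is semicircular and free from $k$, then $\varphi(zf(k+z))$ is $\|z\|^2$ times the mean divided difference of $f$ at two independent spectral values of $k+z$.

For NW, the part of $T_2u$ involving $z$ is $\{\chi^{-1}(\mathsf S+a)^{-1}-1\}z$. It is orthogonal to its adjoint and to the algebra of $(\theta,g)$. So $\alpha,\tau_\pm$ have the values given by (2) even when $z\ne z^*$.

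Thus $T_2$ maps $\mathcal U$ to $\mathcal V$. By freeness, its derivative multiplies squared length by
$$\operatorname{Var}\frac{a+b}{a+L}<\frac ba.$$
The inequality holds because this variable has mean one, lies in $(0,1+b/a]$, and is not identically $1+b/a$.

It follows that $T_2T_1$ is a strict contraction of $\mathcal V$ in geodesic distance. At its fixed point, with $u=T_1v$,
$$x=\chi(u+v)=\eta(v)/b,\qquad \mathcal D(x)=\eta(v)-v.\tag{5}$$
The triple $(\theta,v,v^*)$ has the law of $(\theta,v,v')$ in Section 3.

Choose $H=M_{h_q}\simeq v$, with $h_q\to v$ slowly and $h_q$ self-adjoint for J and GL. Put $\widetilde X=\eta[H]/b$ and $\widetilde\Lambda=H-b\widetilde X$. Then $\widetilde\Lambda\in\partial R(\widetilde X)$, $\widetilde X\simeq x$ and $\widetilde\Lambda\simeq-\mathcal D(x)$.

**Step 3: the regression estimators.** For NW we have $s=\mathbb E[L/(a+L)]<P(L>0)\le1/\gamma$. In both regression cases we may thus choose $s<s'<s''<1/\gamma$.

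An $N\times k$ standard Gaussian matrix satisfies
$$P(\sigma_{\min}\le\varepsilon\sqrt N)\le\{e\varepsilon N/(N-k+1)\}^{N-k+1}$$
(Halko et al., 2011, Proposition A.3). By a union bound, all principal submatrices of $S$ of order at most $s''q$ have eigenvalues bounded below. Consequently, for every vector $w$ and every index set $\mathcal I$ with $|\mathcal I|\le s'q$,
$$|w|_2\le C\big(|S^{1/2}w|_2+q^{-1/2}|w_{\mathcal I^c}|_1\big).\tag{6}$$
To see this, add the $(s''-s')q$ largest remaining coordinates to $\mathcal I$. The rest have Euclidean norm at most $Cq^{-1/2}|w_{\mathcal I^c}|_1$.

Let $\mathcal A=\{(j,k):\sqrt q|H_{jk}|>\lambda-\varepsilon\}$ for a small fixed $\varepsilon$. Lemma 2(i), applied to an odd Lipschitz cutoff of $H$, shows that all but $o(q)$ columns have at most $s'q$ entries in $\mathcal A$.

By Lemma 2(iii), the gradient of the loss at $\widetilde X$, projected on the admissible matrices, is $-\widetilde\Lambda+o(1)$. Suppose that $\|\Delta\|=O(1)$ and that $\widetilde X+\Delta$ has objective no larger than $\widetilde X$. Expanding (1) gives
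$$\tfrac12\|S^{1/2}\Delta\|^2+\varepsilon q^{-3/2}\sum_{(j,k)\notin\mathcal A}|\Delta_{jk}|=o(1).$$
By (6), the columns of $\Delta$ outside a set $B$ of size $o(q)$ have Euclidean norm $o(1)$.

For J, symmetry leaves only the $B\times B$ block of $\Delta$. The eigenvalue bound on $S_{BB}$ shows that this block is also $o(1)$ in $\|\cdot\|$. By convexity we may apply this to $(\widehat X-\widetilde X)/\max(1,\|\widehat X-\widetilde X\|)$, which yields $\|\widehat X-\widetilde X\|\to0$.

For NW, compare each column of $\widehat X$ with zero in its own objective and use (6) with $\mathcal I=\emptyset$. All columns of $\widehat X$ are then uniformly bounded. The columns of $\widetilde X$ in $B$ contribute $o(1)$ by Lemma 2(i). Again $\|\widehat X-\widetilde X\|\to0$.

The gradient is Lipschitz, so the optimal subgradient $\widehat\Lambda$ satisfies $\|\widehat\Lambda-\widetilde\Lambda\|\to0$. The optimality conditions give
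$$\widehat X=\eta[\widehat H]/b,\qquad \widehat H=\widehat\Lambda+b\widehat X.\tag{7}$$
Since $\widehat H\simeq v$ and $P(|v|=\lambda)=0$, Lemma 2(ii) gives all the asserted limits.

Reweighting replaces the loss by $\frac12\operatorname{tr}_q\{E_2(I+X)E_1SE_1(I+X)\}$, with $E_1,E_2$ diagonal. The argument is unchanged if these matrices are bounded above and below and $E_i\simeq1$. Lemma 2(i) shows that the residual variances and normalized degrees of a fit are asymptotically constant. After truncation and normalization the next weights therefore have these properties, and we induct on the rounds.

**Step 4: the graphical lasso.** Call $\Delta$ *thin* if $\|\Delta\|=O(1)$ and its empirical singular value law converges to the point mass at zero. Call it *entrywise small* if $q^{-2}\sum\min(\sqrt q|\Delta_{jk}|,1)\to0$.

**Lemma 3.** *Let $\Delta$ be thin, with arbitrary dependence on the data. Let $f\ge0$ be bounded and Lipschitz with $\mathbb Ef(v)>0$. If $q^{-2}\sum f(\sqrt qH_{jk})\min(\sqrt q|\Delta_{jk}|,1)\to0$, then $\Delta$ is entrywise small.*

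Obtain $\widetilde\Omega$ by clipping the eigenvalues of $\bar\omega I+\widetilde X$ to a compact positive interval containing the spectrum of $\Omega$. Lemma 2 gives $\widetilde\Omega=\bar\omega I+\widetilde X+o(1)$ and $\widetilde\Omega^{-1}=S+\widetilde\Lambda+o(1)$. In particular $\widetilde\Omega$ is feasible. The constraint makes $\Delta=\widehat\Omega-\widetilde\Omega$ bounded. With $\Xi=\widetilde\Omega^{-1/2}\widehat\Omega\widetilde\Omega^{-1/2}$, comparison of objectives gives
$$\operatorname{tr}_q(\Xi-I-\log\Xi)+q^{-3/2}\sum_{j\ne k}(\lambda-\sqrt q|H_{jk}|)_+|\widehat\Omega_{jk}|=o(1).$$
The first term shows that $\Delta$ is thin. Lemma 3 with $f(v)=(\lambda-|v|)_+$ then shows that it is entrywise small.

The optimality condition is $S+\widehat\Lambda+k\widehat\Omega=\widehat\Omega^{-1}$, with a multiplier $k\ge0$. Pairing it with $\widehat\Omega$, and using (5) for the last equality, gives
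$$k\|\widehat\Omega\|^2=1-\langle S,\widehat\Omega\rangle-R(\widehat\Omega)\le1-\varphi(\mathsf S\Omega)-\lambda\mathbb E|x|+o(1)=o(1).$$
As $\operatorname{tr}_q\widehat\Omega\to\bar\omega\ge1$, it follows that $\widehat\Lambda-\widetilde\Lambda=\widehat\Omega^{-1}-\widetilde\Omega^{-1}+o(1)$. This matrix is thin, since its norm is at most $2\lambda$ and the spectral law of $\Xi$ concentrates at one. It vanishes wherever $\widehat X$ and $\widetilde X$ have the same nonzero sign. Lemma 3 with $f=\min(|\eta|,1)$ shows that it is entrywise small. We conclude from (7) as before.

**Step 5: existence.** The following lemma completes the proof.

**Lemma 4.** *We have $\tau>0$ for all $(a,\beta,\zeta)$. For $0<a_0<a_1$, the solutions $(a,\beta,\zeta,\lambda)$ of (4) with $a\in[a_0,a_1]$ form a compact set, which contains a connected subset meeting both $a=a_0$ and $a=a_1$. Along solutions, $\lambda\to0$ as $a\to0$, and $\lambda\to\infty$ as $a\to\infty$. In the latter limit $x\to0$ and $v\to1-\mathsf S$, and for GL also $\|\Omega-1\|_{\rm op}\to0$.* ∎

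### A.2 Proof of Theorem 2

By Lemma 4, $\lambda\to\infty$ is equivalent to $a\to\infty$. From (2) and $\mathbb EL=1$,
$$0\le1-b=\frac1{\chi(1+a)}\mathbb E\frac{(L-1)^2}{a+L}\le\frac{\sup(L-1)^2}{1+a}.\tag{8}$$
Thus $s\le1/a\to0$ and $b=1+O(s)$. The FPR is positive and continuous on solutions, and it tends to zero with $s$. The connected sets of Lemma 4 therefore attain every small value.

**Step 1: moments.** Put $y=1-\mathsf S$ and $\bar\theta=\theta/\sigma$. We have $\mathsf P=(1+\rho\bar\theta+\rho^2)^{-1}$, and semicircle integrals give
$$\varphi(\mathsf P\bar\theta)=-\rho,\qquad \varphi(\mathsf P\bar\theta^2)=1+\rho^2,\qquad \varphi(\mathsf P^2)=1+r,\qquad \varphi(\mathsf P^3)=(1+r)^3.$$
By freeness,
$$\varphi(y\bar\theta)=\rho,\qquad \varphi(y^2)=\nu^2,\qquad \varphi(y\bar\theta^2)=-\rho^2,$$
$$\varphi(y^2\bar\theta)=-\rho(2r+\kappa_2),\qquad \varphi(y^3)=-(r^3+3r^2+3r\kappa_2+\kappa_3).$$
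Hence $y=\alpha_0\theta+d_0$, with $\alpha_0=\rho/\sigma$, $d_0\in\mathcal G$ and $\tau_0^2:=\|d_0\|^2=\kappa_2+\rho^2r$. Substituting these moments and using $r-\rho^2=\rho^2r$ gives
$$\frac{\langle y\circ d_0,\theta\rangle}{\alpha_0\sigma^2}-\frac{\langle y\circ d_0,d_0\rangle}{\tau_0^2}=\frac{\kappa_3-\kappa_2^2+r^3+\rho^2r^2}{\tau_0^2}=c_1.\tag{9}$$

**Step 2: signal-to-noise ratios.** Equation (5) can be written
$$v=y+w+(b-1)x+\text{constant},\tag{10}$$
where $w=y\circ x$ for J, $w=yx$ for NW, and $w=\Omega^{-1}+x$ for GL.

Lemma 4 gives $(\alpha,\tau)\to(\alpha_0,\tau_0)$. Put $\ell=\lambda/\tau$. Because $\theta$ is bounded, Gaussian tail estimates give
$$\log s\sim-\ell^2/2,\qquad m:=\mathbb Ex\theta/\sigma^2=O(s/\ell),\qquad \|x\|^2\sim2\tau_0^2s/\ell^2.$$
Also $x=m\theta+\chi d+\chi z$, with $\chi=s+O(s^2)$ and $\|\chi z\|^2=\|x\|^2+O(s^2)$.

For the regressions, (10) gives $\|d-d_0\|=O(\|x\|)=o(\sqrt s)$. So for NW, up to a constant,
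$$v=y+s\,yd_0+m\,y\theta+\chi\,yz+o(s^{3/2}).$$
For J the same formula holds with symmetrized products. The elements $yz$ and $z^*y$ are orthogonal to each other and to the algebra of $(\theta,g)$, and each has norm $\nu\|z\|$. Put $\mu_0=\alpha_0/\tau_0$. Taking self-adjoint parts and using (9), both regressions satisfy
$$\log\frac{\alpha}{\mu_0\tau_+}=c_1s+c_2m-\frac{\nu^2\|x\|^2}{4\tau_0^2}+o(s^{3/2}),\tag{11}$$
with the same constant $c_2$. For NW the skew-adjoint part gives
$$\psi^2:=\frac{\tau_-^2}{\tau_+^2}=\frac{\nu^2\|x\|^2}{2\tau_0^2}+o(s^{3/2})\sim\frac{\nu^2s}{\ell^2}.\tag{12}$$

For GL, $x=(u-\mathcal D(x))/a$, with $u$ semicircular and $\mathcal D(x)$ bounded in operator norm. Hence $\|x\|_{\rm op}=O(\|x\|+s)$. Expanding $\Omega^{-1}$ gives $\bar\omega=1+O(\|x\|^2)$ and then $v=y+O(s/\ell^2)$. Thus
$$\log\frac{\alpha}{\mu_0\tau}=o(s)\quad\text{for GL}.\tag{13}$$

**Step 3: matching false positive rates.** Let $\Pi(\mu,t)=P(|\mu\theta+G|>t\mid\theta\ne0)$. For J and GL we have $\ell=t$ and $\mathrm{TPR}=\Pi(\alpha/\tau,t)$.

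**Lemma 5.** *For NW, suppose that $\alpha\theta_*/\tau_+$ is bounded, $\ell$ is bounded away from zero, and $\psi\ell^2\to0$. If the AND or OR rule has $\mathrm{FPR}=2\bar\Phi(t)$, then*
$$\ell=t\pm\sqrt{2/\pi}\,\psi+O(\psi^2t),\qquad \mathrm{TPR}=\Pi\Big(\frac\alpha{\tau_+}(1-c_0\psi^2),t\Big)\{1+O(\psi^3t^2)\}.$$
*The plus sign belongs to OR.*

For every method, $\alpha$, $\tau$ and $b$ are within $O(s)$ of their limits. The logarithmic derivative of $s$ is asymptotic to $-t$ in $\ell$, and is $O(t)$ in $\alpha/\tau$. Hence all four values of $s$ are asymptotically equivalent. Writing $s=s_{\rm J}$, Lemma 5 and (12) give
$$s_{\rm AND}=s+\sqrt{2/\pi}\,\nu s^{3/2}+o(s^{3/2}),\qquad s_{\rm OR}=s-\sqrt{2/\pi}\,\nu s^{3/2}+o(s^{3/2}).$$
The derivatives of $m$ and $\|x\|^2$ in these parameters are $O(s)$. Their values for J, AND and OR therefore differ by $o(s^{3/2})$.

Let $\mu_{\rm J},\mu_{\rm AND},\mu_{\rm OR},\mu_{\rm GL}$ be the first arguments of $\Pi$. Equations (11)–(13) yield
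$$\log\frac{\mu_{\rm J}}{\mu_{\rm AND}}\sim\frac{c_0\nu^2s}{t^2},\qquad \log\frac{\mu_{\rm AND}}{\mu_{\rm OR}}\sim\sqrt{\frac8\pi}\,c_1\nu s^{3/2},\qquad \log\frac{\mu_{\rm OR}}{\mu_{\rm GL}}\sim c_1s.$$
Finally, $\Pi(\mu,t)=2\mathbb E[\bar\Phi(t-\mu\theta)\mid\theta\ne0]$, and this integral concentrates near $\theta_*$. So $\partial_\mu\log\Pi\sim t\theta_*$, uniformly for $\mu$ near $\mu_0$. Thus each logarithmic TPR gap equals the corresponding gap in $\log\mu$ times $t\mu_0\theta_*(1+o(1))$, because the error $O(\psi^3t^2)$ is $o(ts^{3/2})$. The three gaps are positive, which proves the ordering. The displayed equivalents of Theorem 2 hold with $\theta_*$ measured in noise units, that is, with $\theta_*$ there read as
$$\mu_0\operatorname{ess\,sup}|\theta|,\qquad \mu_0=\frac{1+\rho^2}{\sqrt{\kappa_2+\rho^2r}}.\qquad∎$$

### A.3 Proof of Theorem 3

Put $e=\mathsf W-1$. Its cumulants give $\|e\|_{\rm op}=O(\delta)$, $\varphi(e^2)=\delta^2$ and $\varphi(e^3)=\kappa\delta^4$, and they show that $e/\delta$ is asymptotically semicircular. In this proof we center all products. Then
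$$y=y_1+y_2+O(\delta^3),\qquad y_1=\theta-e,\qquad y_2=-\theta\circ y_1.$$

**Step 1: first order.** By (5), $\|\mathcal D(x)\|\le\lambda=O(\delta)$. For the regressions this gives $\|x\|=O(\delta)$.

For GL it gives $\|\Omega^{-1}-1\|=O(\delta)$. So at least half the spectral mass of (3) lies within $O((1+a)\delta)$ of $a-1$. The right side of (3) is a shifted semicircular operator, up to $O(\delta)$ in operator norm. Its whole spectrum therefore satisfies the same bound, and $\|\Omega-1\|_{\rm op}=O(\delta)$.

Now (8) gives $b=1+O(\delta^2)$, and (10) becomes
$$v=y+w+kx+O(\delta^4),\qquad k=O(\delta^2),$$
where for GL we now take $w=x^2-x^3$. In particular $v=y_1+O(\delta^2)$. It follows that $s$ and $\chi$ tend to $\bar s$.

Consider J and GL first. Put $x_1=\chi(u+y_1)$. The Gram matrix of $(\theta,y_1,x_1)/\delta$ tends to that of $(\vartheta,\bar y,\bar x)$, which is nonsingular. So these elements form a basis of $\mathcal L=\operatorname{span}(\theta,e,z)$. Let $w_2=y_1\circ x_1$ for J and $w_2=x_1^2$ for GL. Then
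$$w=w_2+O(\delta^3),\qquad x=x_1+\chi(y_2+w_2)+O(\delta^3).$$

**Step 2: the projection of $w$ on $\mathcal L$.** Up to $o(\delta^3)$, it is the projection of
$$w_2+y_2\circ x_1+\bar s\,y_1\circ(y_2+w_2)\quad\text{(J)},\qquad w_2+2\bar s\,x_1\circ(y_2+w_2)-x_1^3\quad\text{(GL)}.$$
For $f_1,f_2,f_3\in\mathcal L$ of size $O(\delta)$, freeness gives two rules.

- The product $f_1\circ f_2$ projects to $\kappa\delta^{-2}\langle f_1,e\rangle\langle f_2,e\rangle e$.
- The product $f_1\circ(f_2\circ f_3)$ projects to $\frac12(\langle f_1,f_2\rangle f_3+\langle f_1,f_3\rangle f_2)+o(\delta^3)$.

Also $x_1^3$ projects to a multiple of $x_1$, up to $o(\delta^3)$. Let $p_1$ be the $\theta$-coordinate of the projection in the basis $(\theta,y_1,x_1)$. Put $M=\mathbb E\vartheta^2$ and $B=\mathbb E\vartheta\bar x$, so that $\mathbb E\bar x\bar y=B+\bar s$. We obtain the following limits.

| | $p_1/\delta^2$ | $\langle y_2,w_2\rangle/\delta^4$ | $\lVert w_2\rVert^2/\delta^4$ |
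|---|---|---|---|
| J | $\kappa\bar s-\frac12\{B+\bar s+\bar s(M+1)\}$ | $-\frac12\{M(B+\bar s)+B(M+1)\}$ | $\frac14\mathbb E(\bar y\bar x'+\bar x\bar y')^2$ |
| GL | $\kappa\bar s^2-\bar s(B+\bar s)$ | $-B(B+\bar s)$ | $(\mathbb E\bar x^2)^2$ |

**Step 3: the ratio $\alpha/\tau$.** Both $v$ and $y$ are orthogonal to $z$. So the projection of $v-y$ on $\mathcal L$ is $p_1\theta+p_2y_1+o(\delta^3)$ for some $p_2=O(\delta^2)$. As $d_0=-e+y_2+O(\delta^3)$,
$$\alpha=\alpha_0+p_1+p_2+o(\delta^2),\qquad \tau^2=\tau_0^2+2p_2\delta^2+2\langle y_2,w_2\rangle+\|w_2\|^2+o(\delta^4).$$
The term $p_2$ cancels in $\alpha/\tau$. Also $\delta^2\alpha_0^2/\tau_0^2=1+\delta^2(2M-M^2)+o(\delta^2)$. Substituting the table gives
$$\delta^2\alpha^2/\tau^2=1+\delta^2(2M-D)+o(\delta^2),$$
as claimed.

**Step 4: node-wise regression.** Use subscripts $\pm$ for self-adjoint and skew-adjoint parts, and define $x_1$ and $\mathcal L$ with $u_+$ and $z_+$. Since $u$ is a Lipschitz function of $v$, we have $z_-=O(\|v_-\|)=O(\delta^2)$. Hence
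$$v_-=\tfrac12(y_1x_1-x_1y_1)+O(\delta^3),\qquad \psi^2/\delta^2\to\tfrac14\mathbb E(\bar y\bar x'-\bar x\bar y')^2.$$
The self-adjoint part of $yx$ is $y\circ x_++\frac12(yx_--x_-y)$, where $x_-=\chi(z_-+v_-)$. The second term is $O(\delta^3)$, and its projection on $\mathcal L$ lies in $\operatorname{span}(y_1,x_1)$ up to $o(\delta^3)$. It therefore leaves the table unchanged, and $\alpha/\tau_+$ has the same expansion as for J. Lemma 5 supplies the remaining term of $D_{\rm AND}$ and $D_{\rm OR}$. ∎

## Appendix B. Proof of the lemmas

### B.1 Proof of Lemma 1

Expand each moment over embeddings. A term vanishes unless every edge in its image occurs at least twice.

*Entries.* Every nonterminal vertex must occur in at least two factors. By the normalization, only terms in which each occurs exactly twice survive. The edges at two identified vertices must then match, with equal labels. The interior of a series diagram is connected, so whole series components are paired isomorphically between different factors. The direct edges contribute the expectation of the product of their labels. This is the moment formula for Gaussian Wick products.

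*Traces.* Split the factors into a ring of blocks $\pi_1,\dots,\pi_m$, with junction vertices $i_0,i_1,\dots,i_m=i_0$. The normalization is $q^{-1-\sum(|\pi_k|-1)/2}$. In block $k$, call a vertex *old* if it occurs in an earlier block, and *recurring* if it occurs in a later one. Count $i_0$ as both.

Each edge has two old endpoints or two recurring endpoints. The vertex $i_{k-1}$ is old and $i_k$ is recurring. So the set $C_k$ of vertices having both properties meets every path between the terminals. Each vertex other than $i_0$ has one first and one last block. If there are $n_0$ distinct vertices, then
$$2(n_0-1)=\sum_k(|\pi_k|-|C_k|)\le\sum_k(|\pi_k|-1).$$
Only cases of equality survive. A block has no cut vertex, so $C_k$ is then one terminal. If it is $i_{k-1}$, all other vertices are new. If it is $i_k$, all other vertices are old and never recur, and we call the block *closing*.

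Let $\pi_k$ be the first closing block. The earlier blocks form an injectively embedded chain containing every edge of $\pi_k$. Since $\pi_k$ has no cut vertex and contains $i_{k-1}$, it lies within $\pi_{k-1}$. Every chain edge at a vertex of $\pi_k-i_k$ must be repeated in $\pi_k$. Thus $i_k$ separates these vertices from the rest of the chain, and they do not include $i_0$. Since $\pi_{k-1}$ has no cut vertex, this forces $i_k=i_{k-2}$ and $\pi_k=\pi_{k-1}^*$.

Delete these two blocks and induct. The surviving terms are noncrossing pairings of mutually adjoint blocks, weighted by their numbers of isomorphisms. Injectivity excludes exactly the pairs within one factor. This is the moment formula for free Wick products. ∎

### B.2 Proof of Lemma 2

Consider finite combinations first. Let $Q$ be a polynomial in either product, centered in the classical case. Expanding the square and using Lemma 1 gives
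$$\mathbb E\|Q(M_{h_1},\dots,M_{h_k})-M_{Q(h_1,\dots,h_k)}\|^2\to0.$$
The diagonal of $M_{h^*h'}$ equals $\langle h,h'\rangle$. This proves (i) for finite combinations, and Cauchy–Schwarz extends it.

Two embeddings of a diagram give uncorrelated terms unless they have the same image. Hence, for bounded deterministic $\phi_{jk}$,
$$\mathbb E\Big(q^{-2}\sum_{j\ne k}\phi_{jk}\sqrt qM_\pi(j,k)\Big)^2=O(q^{-2}).\tag{14}$$
Taking $\phi\equiv1$ shows that the empirical moments of the labels and of finitely many series diagrams converge in probability. Their limit is a product of bounded and Gaussian laws. It is determined by its moments, and polynomials are dense in its $L^2$ space. A Lipschitz function of a finite combination is a continuous function of these variables with polynomial growth. This proves (ii) for finite combinations, and the Lipschitz property extends it.

Similarly, the singular value moments of a finite combination converge to those of a bounded operator. Polynomial approximation gives (iv) in that case. It extends because $\|f(M)-f(M')\|\le\operatorname{Lip}(f)\|M-M'\|$ for self-adjoint matrices and operators.

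For (iii), first replace $M'$ by a nearby finite combination $M_{h_2}$, using the bound on $M$. Truncating the singular values of $M_{h_2}$ at $\|h_2\|_{\rm op}+1$ changes it by $o(1)$ in each fixed normalized Schatten norm of finite order. Next replace $M$ by a finite combination whose error is small compared with the reciprocal of that bound. Hölder's inequality and the polynomial case finish the proof. ∎

### B.3 Proof of Lemma 3

A thin matrix is within $o(1)$ of a matrix of rank $o(q)$. Matrices of unit norm and rank at most $k$ have an $\varepsilon$-net of size $(9/\varepsilon)^{(2q+1)k}$ (Candès and Plan, 2011, Lemma 3.1). We may thus assume that $\Delta$ takes $\exp(o(q^2))$ values. Its mutual information with the array $(\xi_{jk})$ is then $o(q^2)$.

Marton's (1996) inequality says that a law with relative entropy $D$ from a product of $k$ laws can be coupled to that product with at most $\sqrt{kD/2}$ expected disagreements. Apply it conditionally on $\Delta$. We obtain a copy $\xi'$ of the array that is independent of $\Delta$ and differs from $\xi$ in $o(q^2)$ places.

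For every diagram, $\|M_\pi(\xi)-M_\pi(\xi')\|\to0$. For an edge this is Hölder's inequality. Any other diagram is, up to $o(1)$, a matrix or entrywise polynomial in smaller diagrams. So the claim follows by induction from the moment bounds of Lemma 1.

We may therefore replace $H(\xi)$ by $H(\xi')$. Lemma 2(ii) and (14), applied conditionally on $\Delta$, now allow us to replace $f(\sqrt qH_{jk})$ by $\mathbb Ef(v)>0$. ∎

### B.4 Proof of Lemma 4

**Positivity of $\tau$.** The element $\mathsf T=\mathsf P^{-1/2}(\mathsf W-1)\mathsf P^{-1/2}$ is orthogonal to the algebra of $(\mathsf A,\mathsf Z)$. If $\tau=0$, then both $\mathsf x$ and $\mathcal D(\mathsf x)$ lie in $\operatorname{span}(\mathsf A,\mathsf Z)$. For such $\mathsf x$, freeness gives $\langle\mathcal D(\mathsf x),\mathsf T\rangle=\kappa_2>0$, a contradiction.

**A bound on fixed points.** Given $(a,\beta,\zeta)$, choose the unique $\lambda$ satisfying the first equation of (4). Let $\Psi_a(\beta,\zeta)$ be the values of $(\beta,\zeta)$ prescribed by the other two. This map is jointly continuous, and we extend it evenly in $\zeta$.

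Suppose $(\beta,\zeta)=k\Psi_a(\beta,\zeta)$ with $k\in[0,1]$. The Gaussian and free Stein identities show that $(ku,v)$ and $(\mathsf u,\mathsf v)$ have the same Gram matrix. Hence
$$\langle\mathsf x,\mathcal D(\mathsf x)\rangle=\chi\,\mathbb E\big[(ku+v)\{sku-(1-s)v\}\big].$$
With $u,v$ held fixed, the right side is convex in $k$. It is nonpositive at $k=0$ and equals $-\lambda\mathbb E|\eta(v)|/b$ at $k=1$. So $\langle\mathsf x,\mathcal D(\mathsf x)\rangle\le0$.

For the regressions this gives $\|\mathsf S^{1/2}\mathsf x\|\le1$, and hence $\|\mathcal D(\mathsf x)\|\le C$. Then
$$\beta^2\varphi(\mathsf S\mathsf A^2)+\zeta^2=\|\mathsf S^{1/2}\mathsf u\|^2\le C(1+a)^2.$$
For GL it gives $\varphi(\mathsf S\Omega)\le1$. Pair (3) with $\mathsf S$ and, if $\mathsf u\ne0$, with $(1-\mathsf u/\|\mathsf u\|)^2$, which lies between $0$ and $9$. Since $\varphi(\mathsf S\mathsf A)=-\sigma\rho$,
$$\|\mathsf u\|-\tfrac92\le a\bar\omega\le a+C+\rho\|\mathsf u\|.$$
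In all cases $\|\mathsf u\|\le C(1+a)$.

The Leray–Schauder (1934) continuation theorem states that such a bound, uniform over $k\in[0,1]$ and $a\in[a_0,a_1]$, yields a connected set of fixed points meeting both ends. Compactness follows from the same bound. At solutions we may now use (5), and the calculation above also gives $\lambda\mathbb E|x|\le1$.

**A bound for GL.** We claim that $\bar\omega$ and $\|x\|$ are bounded when $\lambda$ is bounded away from zero. Since $\Omega\succ0$, the components of $x$ along the unit semicircular elements $\theta/\sigma$ and $z/\zeta$ are at most $2\bar\omega$ in absolute value. With $G=d/\tau$ and $y=1-\mathsf S$, we therefore have
$$\|x\|\le4\bar\omega+|\mathbb ExG|,\qquad 1\le\bar\omega\le1+|\mathbb Exy|.\tag{15}$$
The classical laws of $G$ and $y$ are fixed. By truncation, both expectations are at most $C_\varepsilon\mathbb E|x|+\varepsilon\|x\|$. This proves the claim.

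**The limit $a\to0$.** Suppose $\lambda$ stays bounded away from zero along a sequence. Restricting $\mathbb E|\eta(v)|\le b/\lambda$ to $\{\theta=0\}$ bounds $\tau/\lambda$. So $s$ stays away from one, and $b=as/(1-s)\to0$. For GL this contradicts $1/(a+b)\le\mathbb E\omega\omega'=\bar\omega^2$.

For the regressions, $s\to P(L>0)\in(0,1)$, so $\mathsf W$ has a nonzero kernel projection $\mathsf Q$. The inequality $\lambda^2s\le\|\mathcal D(x)\|^2\le C$ bounds $\lambda$. Since $\mathbb E|\eta(v)|\to0$, we find that $\tau\to0$, that $\alpha$ is bounded, and that $\mathcal D(x)=-\alpha\theta+o(1)$. The same inequality keeps $\alpha$ away from zero.

Now $\mathsf S\mathsf P^{-1/2}\mathsf Q=0$, so compressing $\mathcal D(x)+c$ gives $\mathsf Q\mathsf P^{-1}(c-\alpha\mathsf A)\mathsf Q\to0$. For self-adjoint $f$ free from $\mathsf Q$, we have $\|\mathsf Qf\mathsf Q\|\ge\varphi(\mathsf Q)\|f\|$. Hence $\alpha\to0$, a contradiction.

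**The limit $a\to\infty$.** Here $s\to0$. Also $b$ is bounded below. For the regressions this follows from (8), and for GL from $b\ge\mathbb E[L/(1+L)]\ge1/(1+\bar\omega^2)$ and the bound on $a\bar\omega$.

Suppose $\lambda$ stays bounded along a sequence. Then $s\to0$ forces $\tau\to0$, bounded $\alpha$, and $x\to0$. So $\mathcal D(x)=-\alpha\theta+o(1)$ is asymptotically orthogonal to $\mathsf T$. But $x\to0$ implies $\langle\mathcal D(x),\mathsf T\rangle\to\kappa_2$. For GL this uses that $\Omega^{-1}-1/\bar\omega$ is bounded in $L^2$ and tends to zero in spectral measure. The contradiction shows that $\lambda\to\infty$.

For the regressions, $x=(u-\mathcal D(x))/a$ and $v=bx-\mathcal D(x)$ are bounded. Hence $x=\eta(v)/b\to0$ and $v\to y$.

For GL, (15) gives $\bar\omega\to1$, so $\varphi(\Omega+\Omega^{-1}-2)\to0$. By (3), $u/a\to0$ in $L^1(\varphi)$. As $u$ is semicircular, this also holds in operator norm. Then (3) gives $\|\Omega-1\|_{\rm op}\to0$, and again $v\to y$. ∎

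### B.5 Proof of Lemma 5

Put $\mu=\alpha/\tau_+$ and $\ell_+=\lambda/\tau_+=\ell\{1+O(\psi^2)\}$. The event $\psi|G_-|>\ell_+$ has probability at most $2e^{-\ell_+^2/(2\psi^2)}$, which is negligible at the stated precision. Outside it, the rules select when $|\mu\theta+G_+|\pm\psi|G_-|>\ell_+$.

Let $\Theta=\pm(|G_-|-\sqrt{2/\pi})$, which is centered with variance $2c_0$. Define $f$ by $\bar\Phi(f(k))=\mathbb E\bar\Phi(k-\psi\Theta)$. Taylor expansion gives
$$f(k)=k-c_0\psi^2k-\tfrac16\psi^3(k^2-1)\mathbb E\Theta^3+O\big(\psi^4(1+|k|)^3\big).$$
With $k=\ell_+\mp\sqrt{2/\pi}\,\psi$, the selection probability given $\theta$ is
$$\bar\Phi(f(k-\mu\theta))+\bar\Phi(f(k+\mu\theta)).$$
Taking $\theta=0$ gives $t=f(k)$ up to a negligible error, and hence the formula for $\ell$. Since $\psi k^2\to0$,
$$f(k\pm\mu\theta)=t\pm\mu\theta(1-c_0\psi^2)+O(\psi^3t).$$
The logarithmic derivative of $\bar\Phi$ is $O(t)$ on this range, which gives the formula for the TPR. ∎
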